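\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Range of the gap of decomposability]{Exact range of the gap of
decomposability for a given table of subgroup poverty indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sen, Shorrocks and Kakwani indices of a population are not determined by
the sizes and the indices of its subgroups. We find all the global values
that are compatible with such a table, for any number of subgroups. Each of
them is reached when the poor of every subgroup have at most one positive
income level. Testing compatibility exactly is NP-hard, but a convex program
gives the largest value up to an error of the order of the largest subgroup
share. We deduce the best possible bounds on a global index whose subgroup
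values are all at most $j$. We also find the exact maximum of the Sen index
when headcounts and poverty gaps are reported, and the exact supremum of the
Gini coefficient of a union of $K$ subgroups with given sizes, means and Gini
coefficients. The results are applied to a Senegalese table.
\end{abstract}

\maketitle

\section{Introduction}

\noindent This paper deals with the values that the gap of decomposability of
a weighted poverty index can take once the subgroup indices are known. Let a
population consist of $K$ subgroups with shares $p_1,\dots,p_K$ and income
distributions $G_1,\dots,G_K$, and let $G=\sum_ip_iG_i$. The gap of
decomposability of an index $J$ is
\begin{equation}
gd=J(G)-\sum_{i=1}^Kp_iJ(G_i).
\end{equation}
Haidara and Lo \cite{HL} proved the asymptotic normality of its empirical
version for a class containing the Sen, Shorrocks and Kakwani indices. Their
purpose was to study the subgroups separately and then to report on the whole
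population. The gaps they found in survey data are very small.

\medskip
\noindent Their estimator, however, needs the pooled sample. What a user
receives from separate regional studies is a table of sizes and index values,
like those printed in \cite{HL}. We therefore ask: \emph{which global values
are compatible with a given table?} The smallest one follows from Minkowski's
inequality. The largest one is the value of a nonconvex problem over $K$
unknown distributions. We show that, for given headcounts, one real parameter
per subgroup is enough, and we solve the problem asymptotically when the
subgroups are small. For instance, if every subgroup has Sen index at most
$j\le0.98$, then the global Sen index is at most
\begin{equation}\label{senintro}
\frac{2j}{1+\sqrt{j+\frac14(1-j)\log(1-j)}},
\end{equation}
and no smaller bound is valid for all $K$.

\medskip
\noindent The closest earlier work is that of Zagier \cite{Z83}, who bounded
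the Gini coefficient of a composite population in terms of the sizes, means and
Gini coefficients of its parts. His converse to Cauchy's inequality (see
\cite{Z95}) gives, for nonincreasing $f,g:[0,\infty)\to[0,1]$,
\begin{equation}\label{zagier}
\int fg\ \ge\ \frac{\int f^2\int g^2}{\max(\int f,\int g)}.
\end{equation}
This settles the upper bound for two subgroups, for the Gini coefficient and
also for the Shorrocks index. With three subgroups or more, the pairwise bounds
\eqref{zagier} cannot in general be reached together. Our Theorem \ref{detail}
gives the exact value for every $K$. (We know \cite{Z83} only through later
accounts, so our comparison is with \eqref{zagier} and not with every statement
of that paper.) The Minkowski-type lower bound for the Gini coefficient is also
known; see \cite{Z83,HS}. H\"ossjer and Sj\"olander \cite{HoS} found the
extreme covariances of two bounded variables with given means and variances,
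without the monotonicity constraint that governs our upper bounds. Sharp bounds
on inequality indices from grouped data, such as group means or points of the
Lorenz curve, are studied in \cite{SZ,Inc}. To our knowledge, the range of a
weighted poverty index given its own subgroup values has not been determined.

\medskip
\noindent Section \ref{s2} recalls the indices and Section \ref{s3} describes
the tables. The theorems are stated in Section \ref{s4}, illustrated in Section
\ref{s5} and proved in Section \ref{s6}. Section \ref{s7} concludes.

\section{A reminder on weighted poverty measures}\label{s2}

\noindent Let $Y\ge0$ be an income with distribution function $G$, let $Z>0$
be the poverty line and let $H=G(Z)$ be the headcount. Fix an increasing
homeomorphism $d$ of $[0,1]$, usually the identity, and a real number $k\ge1$.
Throughout,
\[
q=k+1.
\]
The Kakwani index \cite{Kak} and the Shorrocks index of order $k$ are
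\begin{align*}
J_k(G)&=q\int_0^H\Big(1-\frac sH\Big)^k\,
d\Big(\frac{Z-G^{-1}(s)}Z\Big)\,ds,\\
P_k(G)&=q\int_0^H(1-s)^k\,d\Big(\frac{Z-G^{-1}(s)}Z\Big)\,ds .
\end{align*}
The measure of Sen \cite{Sen} is $J_1$ and that of Shorrocks \cite{Sho} is
$P_1$. Observe that $P_k(G)$ is the value of $J_k$ at the law of $\min(Y,Z)$,
whose headcount is $1$.

\medskip
\noindent Let $\mathcal S$ be the set of nonincreasing right-continuous
functions from $[0,1)$ to $[0,1]$. From now on, integrals without limits are
over $[0,1]$. Suppose $H>0$. On the event $Y\le Z$ put $X=1-d((Z-Y)/Z)$, and
define
\[
S(x)=\mathbb P(X>x\mid Y\le Z),\qquad R=HS .
\]
Every pair $(H,S)\in(0,1]\times\mathcal S$ comes from some income distribution.
If $Q$ is the quantile function of $X$ among the poor, Fubini's theorem gives
$q\int(1-s)^kQ(s)\,ds=\int S^q$. Hence
\begin{equation}\label{rep}
J_k(G)=H\Big(1-\int S^q\Big)=H-H^{-k}\int R^q=:J(H,R).
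\end{equation}

\section{Decomposability from a table}\label{s3}

\noindent Let $p_i>0$ and $\sum_ip_i=1$, and attach $H_i,S_i,R_i$ to $G_i$ as
above. For the mixture $G$ we have
\[
H=\sum_ip_iH_i,\qquad R=\sum_ip_iR_i,\qquad S=\sum_i\omega_iS_i,
\qquad\text{where }\omega_i=\frac{p_iH_i}H .
\]
Thus $gd=H\int(\sum_i\omega_iS_i^q-S^q)\ge0$.

\medskip
\noindent A \emph{table} consists of the shares $p_i$, of numbers
$j_i\in(0,1)$, and of intervals $[H_i^-,H_i^+]\subset[j_i,1]$ which express
what is known about the headcounts. A number is \emph{compatible} with the
table if it equals $J_k(\sum_ip_iG_i)$ for some distributions with
\[
J_k(G_i)=j_i,\qquad H_i^-\le H_i\le H_i^+\qquad(1\le i\le K).
\]
The corresponding gap is obtained by subtracting $\bar j=\sum_ip_ij_i$. By
\eqref{rep}, the first constraint reads
\begin{equation}\label{ai}
\int S_i^q=a_i,\qquad a_i:=1-j_i/H_i .
\end{equation}
Two cases are of particular interest.
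\begin{itemize}
\item[(TK)] $[H_i^-,H_i^+]=[j_i,1]$. Only the Sen or Kakwani indices are
reported, as in \cite{HL}.
\item[(TS)] $H_i^-=H_i^+=1$. Since censoring at $Z$ commutes with mixing, the
compatible numbers are then the possible values of $P_k(G)$ given
$P_k(G_i)=j_i$.
\end{itemize}

\noindent For $k=1$ we also consider \emph{detailed tables}. These report
$p_i$, $j_i$, the headcount $H_i$ and the poverty gap index
$D_i=\int_{[0,Z]}d((Z-y)/Z)\,dG_i(y)$. They fix the mean and the variance of
the function $S_i$:
\[
m_i=\int S_i=1-D_i/H_i,\qquad\sigma_i^2=\int(S_i-m_i)^2=a_i-m_i^2 .
\]
We assume $0\le\sigma_i^2\le m_i(1-m_i)$. This is necessary because
$0\le S_i\le1$, and the proof of Theorem \ref{detail} shows that it is
sufficient for the $i$th row to come from a distribution.

\section{The results}\label{s4}

\noindent For $0<a\le\ell\le1$ put
\[
S_{a,\ell}=(a/\ell)^{1/q}\,1_{[0,\ell)},
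\]
and put $S_{0,\ell}=0$. Then $\int S_{a,\ell}^q=a$. This function describes a
subgroup in which some of the poor have no income and all the other poor have
the same income.

\begin{theorem}\label{range}
For every table and every $k\ge1$, the compatible numbers are exactly the
values of
\begin{equation}\label{F}
H-H^{-k}\int\Big(\sum_{i=1}^Kp_iH_iS_{a_i,\ell_i}\Big)^q,
\qquad H_i^-\le H_i\le H_i^+,\quad a_i\le\ell_i\le1,
\end{equation}
where $H=\sum_ip_iH_i$ and $a_i=1-j_i/H_i$. They form a compact interval
$[J^-,J^+]$, and $J^-$ is reached with all $\ell_i=1$. In case \textup{(TK)},
$J^-=\bar j$. In case \textup{(TS)},
$J^-=1-\big(\sum_ip_i(1-j_i)^{1/q}\big)^q$.
\end{theorem}

\noindent The integral in \eqref{F} is a sum of at most $K$ explicit terms. Its
optimization is still a combinatorial problem.

\begin{theorem}\label{hard}
It is NP-hard to decide whether a rational number is compatible with a rational
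table, even in case \textup{(TS)} with $k=1$ and all $j_i$ equal.
\end{theorem}

\noindent The problem becomes convex in the limit of small subgroups. Let
$\mathcal D$ be the set of Lipschitz, concave, nondecreasing functions $\tau$
on $[0,1]$ with $\tau(0)=0$. Let $\mathcal C$ be the convex cone of those
$\tau\in\mathcal D$ for which $\tau(x)/x^{1/q}$ is nondecreasing. Put
\[
c(\tau)=1+k\int(\tau')^{q/k}
\]
and
\begin{equation}\label{Jstar}
J^*=\inf_{\tau\in\mathcal C}\ \sum_{i=1}^Kp_i\max_{h\in\{H_i^-,H_i^+\}}
h\Big[c(\tau)-q\,\tau\Big(1-\frac{j_i}h\Big)\Big].
\end{equation}

\begin{theorem}\label{dual}
For every table and every $k\ge1$,
\[
J^*-k(k+1)\max_ip_i\ \le\ J^+\ \le\ J^* .
\]
\end{theorem}

\noindent The next result says by how much the global index can exceed all the
subgroup indices. Define
\[
\kappa(j)=(1-j)\big(1-q^{-q/k}\log(1-j)\big).
\]

\begin{theorem}\label{ceiling}
Let $j_i\le j<1$ for all $i$, and write $\kappa=\kappa(j)$. Then
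\begin{align}
J^+&\le\max_{j\le h\le1}\Big\{h-\frac{(h-j)^{q}}{(\kappa h)^k}\Big\}
&&\text{in case \textup{(TK)}},\label{cK}\\
J^+&\le1-\frac{(1-j)^{q}}{\kappa^k}&&\text{in case \textup{(TS)}}.\label{cS}
\end{align}
Both bounds are best possible: for $K$ subgroups of equal size with $j_i=j$,
they exceed $J^+$ by at most $k(k+1)/K$.
\end{theorem}

\noindent Finally, for positive numbers $w_i$ and compact intervals
$I_i\subset(0,\infty)$, define
\[
\mathcal E(w,I)=\min_{r_i\in I_i}\ \sum_{i,l}w_iw_l\,
\frac{\min(r_i,r_l)}{\max(r_i,r_l)} .
\]

\begin{theorem}\label{detail}
\textup{(a)} For a detailed table, put $m=\sum_i\omega_im_i$. For the subgroups
with $\sigma_i>0$, put
\[
w_i=\omega_i\sigma_i,\qquad
I_i=\Big[\frac{\sigma_i}{1-m_i},\ \frac{m_i}{\sigma_i}\Big].
\]
The largest possible global Sen index is $H\big(1-m^2-\mathcal E(w,I)\big)$.
The index is never below $H\big(1-m^2-(\sum_iw_i)^2\big)$. If the $I_i$ have a
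common point, every value between these two occurs.

\textup{(b)} Let $K$ subgroups have shares $p_i$, mean incomes $\mu_i>0$ and
Gini coefficients $\gamma_i\in[0,1)$, and let $\mu=\sum_ip_i\mu_i$. The
supremum of the global Gini coefficient is $1-\mathcal E(w,I)/\mu$, where
\[
w_i=p_i\sqrt{\mu_i(1-\gamma_i)},\qquad
I_i=\Big[\sqrt{\mu_i(1-\gamma_i)},\ \sqrt{\mu_i/(1-\gamma_i)}\Big].
\]
\end{theorem}

\begin{remark}
The extremal distributions have atoms. Call a distribution regular if it is
continuous and strictly increasing on $[0,\infty)$, with no atom at $0$, so
that \textup{(HD0)} and \textup{(HD5)} of \cite{HL} hold. Given only the values
$J_k(G_i)$, or only the values $P_k(G_i)$, regular distributions produce a
dense subset of $[J^-,J^+]$. Indeed, multiply the deprivations $1-X$ in
subgroup $i$ by $1-\varepsilon$, which multiplies its index by $1-\varepsilon$.
Approximate the result closely, in the sense of $(H,R)\in\mathbb R\times L^1$,
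by a regular distribution with index still below $j_i$. Then mix in a fixed
regular distribution with index above $j_i$. By continuity and concavity, a
proportion $O(\varepsilon)$ restores the value $j_i$.
\end{remark}

\section{Examples and applications}\label{s5}

\noindent In this section $k=1$, so that
$\kappa(j)=(1-j)(1-\frac14\log(1-j))<1$.

\subsection{The Sen case}
The function maximized in \eqref{cK} is concave on $h>0$. Its maximum is at
$h=j/\sqrt{1-\kappa}$ and equals $2j/(1+\sqrt{1-\kappa})$. This point lies in
$[j,1]$ if and only if $-\log(1-j)\le4j$, which holds for $j\le0.98$. We obtain
\eqref{senintro}.

There is also a simple bound for unequal indices. Let $j_0=\min_ij_i$,
$a=1-j_0$ and $c_0=2/(1+\sqrt{1-\kappa(j_0)})$. Take
$\tau(x)=\frac{c_0}2\min(x,\sqrt{ax})$ in \eqref{Jstar}. Then
$c(\tau)=1+\kappa(j_0)c_0^2/4=c_0$ and $c_0-2\tau(1-j_i)=c_0j_i$. Hence, in
case (TK),
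\begin{equation}\label{simple}
\bar j\ \le\ J_1(G)\ \le\ \frac{2\bar j}{1+\sqrt{1-\kappa(j_0)}} .
\end{equation}

\subsection{The Shorrocks case}
The bound \eqref{cS} becomes
\[
P_1(G)\le1-\frac{1-j}{1-\frac14\log(1-j)} .
\]
As $j\to0$ it is equivalent to $5j/4$, while the Sen bound is equivalent to
$2j$. Here are some values.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Largest subgroup index & 5\% & 20\% & 35\% & 50\%\\ \hline
Sharp bound, Sen & 8.37\% & 28.69\% & 45.78\% & 60.87\%\\ \hline
Sharp bound, Shorrocks & 6.20\% & 24.23\% & 41.32\% & 57.38\%\\ \hline
\end{tabular}
\end{center}

\medskip
\noindent When headcounts and poverty gaps are reported, the identity
$P_1=HJ_1+2(1-H)D$ reduces the problem to Theorem \ref{detail}(a), because $H$
and $D$ are decomposable.

\subsection{The Gini case}
Minimizing each term of $\mathcal E(w,I)$ separately in Theorem
\ref{detail}(b) gives back the bound obtained from \eqref{zagier}. The loss is
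already visible for three subgroups with equal sizes, equal means and
$\gamma_i=0.36$. The three ratios in $\mathcal E$ are $x$, $y$ and $xy$, with
$xy\ge0.64$, and their sum is smallest at $x=y=0.8$. The exact supremum of the
global coefficient is therefore $1-0.64\times7.48/9\approx0.468$, whereas
\eqref{zagier} gives $0.514$.

\subsection{A data-driven application}
The Sen indices of the ten regions of Senegal in 1996 are given in \cite{HL} as
follows.

\begin{center}
\begin{tabular}{|l|c|c||l|c|c|}
\hline
Region & Size & Index & Region & Size & Index\\ \hline
Dakar & 1122 & 22.73\% & Diourbel & 231 & 40.16\%\\
Louga & 174 & 34.53\% & Thies & 401 & 41.31\%\\
Saint-Louis & 314 & 37.51\% & Fatick & 180 & 42.22\%\\
Kaolack & 316 & 37.91\% & Tambacounda & 126 & 47.47\%\\
Ziguinchor & 216 & 39.13\% & Kolda & 198 & 51.66\%\\ \hline
\end{tabular}
\end{center}

\medskip
\noindent We treat these figures as population values. Then $\bar j=34.59\%$,
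and \eqref{simple} gives $J^+\le48.67\%$. In \eqref{F}, take $H_i=\ell_i=1$ for
Dakar, take $H_i=1$ and $\ell_i=a_i$ for Louga and Saint-Louis, and take
$H_i=j_i$ elsewhere. This gives $H=0.70495$, $\int R^2=0.16139$ and a global
index of $47.60\%$. So the compatible gaps fill an interval that starts at $0$
and ends between $13.0$ and $14.1$ percentage points. The gap computed in
\cite{HL} from the household data is $0.125$ points. Its smallness could not
have been inferred from the table.

\section{Proofs}\label{s6}

\noindent We first prove the theorems. The three lemmas they use are stated and
proved afterwards, independently of the theorems.

\begin{proof}[Proof of Theorem \ref{range}]
Every value of \eqref{F} is compatible, by \eqref{rep} and \eqref{ai}. The map
$(a,\ell)\mapsto S_{a,\ell}$ is continuous into $L^q$, also at $a=0$, and the
parameter set in \eqref{F} is compact and connected. So these values form a
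compact interval.

Now take any distributions satisfying the constraints, and keep their
headcounts fixed. Minkowski's inequality gives
$\|S\|_q\le\sum_i\omega_ia_i^{1/q}$, with equality when $S_i=S_{a_i,1}$ for all
$i$. Hence $J_k(G)$ is at least a value of \eqref{F} with all $\ell_i=1$. In
the other direction, apply Lemma \ref{rect} with
$T=\omega_i^{-1}\sum_{l\ne i}\omega_lS_l$. It lets us replace $S_i$ by some
$S_{a_i,\ell_i}$ without increasing $\int S^q$. Doing so for $i=1,\dots,K$ in
turn shows that $J_k(G)$ is at most a value of \eqref{F}. Thus $J_k(G)$ lies in
the interval.

The formula for $J^-$ in case (TS) follows. In case (TK), the choice $H_i=j_i$
gives $gd=0$, and we know that $gd\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
It is NP-complete to decide whether positive integers $n_1,\dots,n_K$, with sum
$n\ge2$, can be split into two sets of equal sum \cite{Karp}. Put
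\[
p_i=n_i/n,\quad\varepsilon=n^{-2},\quad a=(1-\varepsilon)^2,\quad j_i=1-a,
\quad L=-\log(1-\varepsilon).
\]
With $\ell_i=e^{-2t_i}$, Theorem \ref{range} says that the compatible gaps are
the numbers
\[
a\sum_{i,l}p_ip_l\big(1-e^{-|t_i-t_l|}\big),\qquad t_i\in[0,L].
\]
If an equal split exists, take $t_i=0$ on one set and $t_i=L$ on the other. The
gap is then $a\varepsilon/2$. If none exists, $F(t)=\sum_{t_i\le t}p_i$ always
satisfies $|F(t)-\frac12|\ge\frac1{2n}$. Every compatible gap is then at most
\[
a\sum_{i,l}p_ip_l|t_i-t_l|=2a\int_0^LF(1-F)\,dt
\le\frac{aL(1-\varepsilon)}2<\frac{a\varepsilon}2 .
\]
So $1-a+a\varepsilon/2$ is compatible if and only if an equal split exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
For $\tau\in\mathcal D$ put $T=(\tau')^{1/k}$, and consider the linear
functional
\[
\Lambda_\tau(H,R)=c(\tau)H-q\int R\,\tau' .
\]
With $S=R/H$ we have
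\begin{equation}\label{tangent}
\Lambda_\tau(H,R)-J(H,R)=H\int\big[S^q-T^q-qT^k(S-T)\big]\ \ge0 .
\end{equation}
If $T\le1$, Taylor's formula and $k\ge1$ also give
\begin{equation}\label{taylor}
\Lambda_\tau(H,R)-J(H,R)\le\frac{kq}2\,H\int(S-T)^2 .
\end{equation}

\emph{The upper bound.} Let $\tau\in\mathcal C$. By \eqref{tangent} and Lemma
\ref{cone}(a),
\[
J_k(G)\le\sum_ip_i\Lambda_\tau(H_i,R_i)
\le\sum_ip_iH_i\big[c(\tau)-q\tau(1-j_i/H_i)\big].
\]
The function $h\mapsto-h\tau(1-j_i/h)$ is convex, being the perspective of a
convex function. So each term is largest at $H_i^-$ or at $H_i^+$, and
$J^+\le J^*$.

\smallskip
\emph{A relaxed problem.} Let $\mathcal F_i$ be the set of pairs
$(h,hS_{a,\ell})$ with $h\in\{H_i^-,H_i^+\}$, $a=1-j_i/h$ and $\ell\in[a,1]$.
It is compact in $\mathbb R\times L^q$. For probability measures $\nu_i$ on
$\mathcal F_i$, let
\[
(\bar H,\bar R)=\sum_ip_i\int_{\mathcal F_i}z\,\nu_i(dz).
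\]
Note that $\bar H\ge\bar j>0$. By weak compactness we can choose the $\nu_i$ so
as to maximize $J(\bar H,\bar R)$. Put $T=\bar R/\bar H\le1$ and
$\tau(x)=\int_0^xT^k$. Then $\tau\in\mathcal D$ and
$\Lambda_\tau(\bar H,\bar R)=J(\bar H,\bar R)$.

Replace one $\nu_i$ by $(1-\varepsilon)\nu_i+\varepsilon\delta_z$, with
$z\in\mathcal F_i$. By \eqref{tangent} and \eqref{taylor}, the objective changes
by
\[
\varepsilon p_i\Big(\Lambda_\tau(z)-\int_{\mathcal F_i}\Lambda_\tau\,d\nu_i\Big)
+O(\varepsilon^2).
\]
Maximality forces
$\int_{\mathcal F_i}\Lambda_\tau\,d\nu_i=\max_{\mathcal F_i}\Lambda_\tau$. Since
$\Lambda_\tau(h,hS_{a,\ell})=h[c(\tau)-q(a/\ell)^{1/q}\tau(\ell)]$, we get
\[
J(\bar H,\bar R)=\sum_ip_i\max_{h\in\{H_i^-,H_i^+\}}
h\big[c(\tau)-q\tilde\tau(1-j_i/h)\big],
\]
with $\tilde\tau$ as in Lemma \ref{cone}. By that lemma,
$\tilde\tau\in\mathcal C$ and $c(\tilde\tau)\le c(\tau)$. Hence
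$J(\bar H,\bar R)\ge J^*$.

\smallskip
\emph{Rounding.} We use a random choice, as in the probabilistic proof of the
Shapley--Folkman--Starr theorem \cite{Cas}. Draw $(h_i,R_i)$ from $\nu_i$
independently, and let $(\hat H,\hat R)=\sum_ip_i(h_i,R_i)$. Every outcome
satisfies the constraints of the table. Moreover
$\mathbb E\Lambda_\tau(\hat H,\hat R)=J(\bar H,\bar R)$. With
$\delta=\hat R/\hat H-T$, inequality \eqref{taylor} gives
\begin{equation}\label{round}
J^+\ge\mathbb EJ(\hat H,\hat R)\ge
J^*-\frac{kq}2\int\mathbb E\big[\hat H\delta(x)^2\big]\,dx .
\end{equation}
Fix $x$ and put $W=\hat H\delta=\sum_ip_i(R_i-Th_i)$. Then $\mathbb EW=0$ and
$|R_i-Th_i|\le h_i\le1$. So both $\mathbb EW^2$ and $\mathrm{Var}\,\hat H$ are
at most $\sum_ip_i^2\mathbb Eh_i^2\le\bar H\max_ip_i$. Since $|\delta|\le1$,
\[
\bar H\hat H\delta^2=W^2+(\bar H-\hat H)W\delta
\le W^2+|\bar H-\hat H|\,|W| .
\]
The Cauchy--Schwarz inequality gives
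$\mathbb E[\hat H\delta^2]\le2\max_ip_i$, and \eqref{round} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ceiling}]
The $i$th maximum in \eqref{Jstar} equals $c(\tau)-q\tau(1-j_i)$ in case (TS).
In case (TK) it is the larger of this number and $c(\tau)j_i$. Both are
nondecreasing in $j_i$. By Theorem \ref{dual}, it is enough to show that $J^*$
equals the stated bound when all $j_i=j$.

Put $a=1-j$ and $\tau_a(x)=\min\{x/a,(x/a)^{1/q}\}$, so that
$\tau_a\in\mathcal C$. Let $\tau\in\mathcal C$, and write $\tau(a)=av$ with
$v\ge0$. Then $\tau\ge av\tau_a$. This follows on $[0,a]$ from concavity, and on
$[a,1]$ from the definition of $\mathcal C$. By Lemma \ref{cone}(b), we may
therefore restrict the infimum to the functions $av\tau_a$. Now
\[
\int(\tau_a')^{q/k}=a^{-1/k}\big(1+q^{-q/k}\log(1/a)\big)=\kappa a^{-q/k},
\]
so $c(av\tau_a)=1+k\kappa v^{q/k}$. Thus
\[
J^*=\inf_{v\ge0}\ \max_h\ \big\{h(1+k\kappa v^{q/k})-q(h-j)v\big\},
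\]
where $h=1$ in case (TS) and $h\in\{j,1\}$ in case (TK). The expression is
affine in $h$ and convex in $v$. In case (TK) we can thus let $h$ run over
$[j,1]$ and exchange the infimum and the maximum, by the minimax theorem. For
fixed $h$, the infimum is reached at $v=((h-j)/(\kappa h))^k$ and equals
$h-(h-j)^q/(\kappa h)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{detail}]
(a) For $r>0$ put
\begin{equation}\label{er}
x_r=\frac{r^2}{1+r^2},\qquad
e_r=\frac{1_{[0,x_r)}-x_r}{\sqrt{x_r(1-x_r)}} .
\end{equation}
The function $e_r$ takes the values $1/r$ and $-r$. It satisfies $\int e_r=0$,
and $\int e_re_{r'}=r/r'$ for $r\le r'$. Hence $m_i+\sigma_ie_r$ has the
prescribed mean and variance, and for $\sigma_i>0$ it belongs to $\mathcal S$
exactly when $r\in I_i$. If $\sigma_i=0$, then $S_i=m_i$.

By \eqref{rep}, $J_1(G)=H(1-m^2-V)$ with
$V=\int\big(\sum_i\omega_i(S_i-m_i)\big)^2$. When the other functions are fixed,
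$V$ depends on $S_i$ only through the term $2\omega_i\int T(S_i-m_i)$, where
$T=\sum_{l\ne i}\omega_lS_l$. By Lemma \ref{var}, we can replace the $S_i$ one
after the other by functions $m_i+\sigma_ie_{r_i}$, with $r_i\in I_i$, without
increasing $V$. For such functions, $V$ is the sum in the definition of
$\mathcal E$. So $\min V=\mathcal E(w,I)$.

Minkowski's inequality gives $V\le(\sum_iw_i)^2$, with equality when all the
$r_i$ coincide. The intermediate values are then reached by continuity.

\smallskip
(b) A distribution $G$ with mean $\mu$ and Gini coefficient $\gamma$ satisfies
$\mu(1-\gamma)=\int_0^\infty(1-G)^2$. Put $b_i=\mu_i(1-\gamma_i)$. For
distributions carried by $[0,Z]$, apply (a) with $H_i=1$ and $d$ the identity.
Here
\[
m_i=\mu_i/Z,\qquad\sigma_i^2=b_i/Z-\mu_i^2/Z^2,
\]
and $0<\sigma_i^2\le m_i(1-m_i)$ for large $Z$. The quantity $\mathcal E$ is
quadratic in $w$ and is unchanged by a common dilation of the intervals. So the
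minimum of $\int_0^\infty(1-G)^2$ over these distributions is
\begin{equation}\label{cens}
\frac{\mu^2}Z+\mathcal E\Big(\big(p_i\sqrt Z\sigma_i\big)_i,\
\Big(\Big[\frac{\sqrt Z\sigma_i}{1-m_i},\frac{\mu_i}{\sqrt Z\sigma_i}\Big]
\Big)_i\Big).
\end{equation}
As $Z\to\infty$ we have $\sqrt Z\sigma_i\to\sqrt{b_i}$. Since $\mathcal E$ is
continuous in the weights and the endpoints, \eqref{cens} tends to the number
$\mathcal E(w,I)$ of the statement. Hence the announced supremum is approached.

Conversely, take arbitrary $G_i$ with the given data and censor them at $Z$.
Then $\int_0^\infty(1-G)^2$ is at least \eqref{cens}, computed with the censored
values of $(\mu_i,b_i)$. These tend to $(\mu_i,b_i)$, so the limit is again
$\mathcal E(w,I)$.
\end{proof}

\noindent It remains to prove the lemmas. The first one is the main step.

\begin{lemma}\label{rect}
Let $T\ge0$ be bounded and nonincreasing on $[0,1)$, and let $S\in\mathcal S$
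with $\int S^q=a$. Then
\[
\int(T+S)^q\ \ge\ \min_{a\le\ell\le1}\int(T+S_{a,\ell})^q .
\]
\end{lemma}

\begin{proof}
We may assume $0<a<1$. For $t>0$ and $0\le u\le1$, put
\[
g_t(u)=(t+s)^k-t^k,\qquad s=u^{1/q}.
\]
Direct computation gives
\begin{gather*}
g_t'(u)=\frac kq\,\frac{(1+t/s)^{k-1}}s,\qquad
ug_t'(u)=\frac kq\,s(t+s)^{k-1},\\
\frac{g_t(u)}u=k\int_0^1\frac{(\theta+t/s)^{k-1}}s\,d\theta .
\end{gather*}
Since $k\ge1$, the first expression is positive and decreasing in $u$, and the
second is increasing. In the third, the logarithm of the integrand is convex in
$\log s$. Consequently:
\begin{itemize}
\item[(i)] $g_t$ is increasing and concave, with $g_t(0)=0$;
\item[(ii)] $g_t(u)$ and $g_t(u)/u$ are convex functions of $\log u$.
\end{itemize}

For a function $u\in\mathcal S$ define
\[
\Phi_{t,\xi}(u)=\int_0^\xi g_t(u(x))\,dx,\qquad
\Phi(u)=\int_0^\infty\Phi_{t,\xi(t)}(u)\,dt,
\]
where $\xi(t)$ is the length of the interval $\{T>t\}$. The identity
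$(T+s)^q-T^q-s^q=q\int_0^Tg_t(s^q)\,dt$ shows that
\[
\int(T+S)^q=\int T^q+a+q\,\Phi(S^q).
\]
Put $u_\ell=(a/\ell)1_{[0,\ell)}$. We must prove that
$\Phi(u)\ge\min_{a\le\ell\le1}\Phi(u_\ell)$ for every $u\in\mathcal S$ with
$\int u=a$.

\smallskip
\emph{Step 1.} Such a $u$ is the survival function of a law on $[0,1]$ with
mean $a$. Every such law is a mixture of laws with mean $a$ carried by at most
two points of $[0,1]$; this is the decomposition used in Skorokhod's embedding
\cite[Chapter 14]{Kal}. The one-point law gives $u_a$. By (i) and Jensen's
inequality, it is enough to treat
\[
u=1_{[0,b)}+h1_{[b,b')},\qquad0<h<1,\quad0\le b\le b'\le1,\quad(1-h)b+hb'=a .
\]

\emph{Step 2.} For fixed $h$, the admissible pairs $(b,b')$ form a segment. On
it,
\[
\Phi_{t,\xi}(u)=(g_t(1)-g_t(h))\min(b,\xi)+g_t(h)\min(b',\xi)
\]
is concave. So $\Phi$ is smallest at an endpoint of the segment. There, either
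$b=b'$ and $u=u_a$, or $b=0$ and $u=u_{b'}$, or $b'=1$.

\smallskip
\emph{Step 3.} There remains the case $b'=1$, $b>0$. Then $0<h<a$ and
\[
a-b=(1-b)h=\frac{h(1-a)}{1-h}.
\]
The function $\lambda(x)=x\log(1/x)/(1-x)$ increases on $(0,1)$, because its
derivative has the sign of $x-1-\log x$. Hence
\[
\rho:=\frac{\lambda(h)}{\lambda(a)}
=\frac{a-b}a\cdot\frac{\log(1/h)}{\log(1/a)}
\]
lies in $(0,1)$. We claim that, for all $t$ and $\xi$,
\begin{equation}\label{claim}
\Phi_{t,\xi}(u)\ \ge\ \rho\,\Phi_{t,\xi}(u_1)+(1-\rho)\,\Phi_{t,\xi}(u_a).
\end{equation}
Since $\rho$ does not depend on $t$ or $\xi$, integrating \eqref{claim} proves
the lemma.

The left side of \eqref{claim} is concave in $\xi$. The right side is affine on
$[0,a]$ and on $[a,1]$, and both sides vanish at $0$. So it suffices to check
$\xi=a$ and $\xi=1$. Put $f(x)=g_t(x)$ in the first case and $f(x)=g_t(x)/x$ in
the second. In both cases \eqref{claim} reads
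\[
bf(1)+(a-b)f(h)\ge a\rho f(a)+a(1-\rho)f(1).
\]
By the definition of $\rho$, this is equivalent to
\[
\frac{f(1)-f(h)}{\log(1/h)}\le\frac{f(1)-f(a)}{\log(1/a)} .
\]
It holds by (ii), because $h<a<1$.
\end{proof}

\begin{lemma}\label{cone}
For $\tau\in\mathcal D$, put $\tilde\tau(0)=0$ and
$\tilde\tau(x)=\min_{x\le\ell\le1}(x/\ell)^{1/q}\tau(\ell)$ for $0<x\le1$.
\begin{itemize}
\item[(a)] If $\tau\in\mathcal C$, $S\in\mathcal S$ and $\int S^q=a$, then
$\int S\tau'\ge\tau(a)$.
\item[(b)] If $\tau_1\le\tau_2$ both belong to $\mathcal D$, then
$c(\tau_1)\le c(\tau_2)$.
\item[(c)] If $\tau\in\mathcal D$, then $\tilde\tau\in\mathcal C$ and
$\tilde\tau\le\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $T=(\tau')^{1/k}$. Apply Lemma \ref{rect} to $NT$, subtract
$\int(NT)^q$ from both sides and divide by $qN^k$. As $N\to\infty$,
\[
\frac{(NT+s)^q-(NT)^q}{qN^k}=\int_0^s(T+v/N)^k\,dv\longrightarrow s\tau'
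\]
uniformly in $x$ and in $s\in[0,1]$. Hence
$\int S\tau'\ge\min_\ell\int S_{a,\ell}\tau'=\tilde\tau(a)$. For
$\tau\in\mathcal C$ we have $\tilde\tau=\tau$.

(b) Put $T_i=(\tau_i')^{1/k}$. Almost everywhere, $T_1$ is a positive mixture of
indicators $1_{[0,x)}$. So $\tau_1\le\tau_2$ and H\"older's inequality give
\[
\int T_1^q=\int T_1\tau_1'\le\int T_1\tau_2'\le\|T_1\|_q\|T_2\|_q^k .
\]
Thus $\|T_1\|_q\le\|T_2\|_q$.

(c) Clearly $0\le\tilde\tau\le\tau$, and $\tilde\tau(x)/x^{1/q}$ is
nondecreasing. Define $\phi(x)=\min\{\tau(x),\tau(1)x^{1/q}\}$ for $x\le1$ and
$\phi(x)=\tau(1)x^{1/q}$ for $x\ge1$. This function is concave on each piece,
and its left derivative at $1$ is at least $\tau(1)/q$. So it is concave on
$[0,\infty)$. Therefore
\[
\tilde\tau(x)=\inf_{\theta\ge1}\theta^{-1/q}\phi(\theta x)
\]
is concave. Being also nondecreasing and between $0$ and $\tau$, it is
Lipschitz.
\end{proof}

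\begin{lemma}\label{var}
Let $S\in\mathcal S$ have mean $m$ and variance $\sigma^2>0$. Put
$\alpha=\sigma/(1-m)$ and $\beta=m/\sigma$. For every bounded nonincreasing $T$,
with $e_r$ as in \eqref{er},
\[
\int T(S-m)\ \ge\ \sigma\min_{\alpha\le r\le\beta}\int Te_r .
\]
\end{lemma}

\begin{proof}
Let $X\in[0,1]$ have survival function $S$, so that $\mathbb EX=m$. The function
$\theta(x)=\int_0^xT-x\int T$ is concave and vanishes at $0$ and $1$. We have
\[
\int T(S-m)=\mathbb E\theta(X),\qquad
\int Te_r=\frac{\theta(x_r)}{\sqrt{x_r(1-x_r)}} .
\]
Since $\sigma^2\le m(1-m)$, we have $\alpha\le\beta$. Split $[0,1]$ into
$E_1=[0,x_\alpha)$, $E_2=[x_\alpha,x_\beta]$ and $E_3=(x_\beta,1]$. Define the
continuous function
\[
\eta(x)=\begin{cases}x/\alpha,&x\in E_1,\\ \sqrt{x(1-x)},&x\in E_2,\\
\beta(1-x),&x\in E_3.\end{cases}
\]
Let $C\ge0$ be the minimum in the statement. Then $\theta\ge C\eta$ on $E_2$ by
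definition, and on $E_1\cup E_3$ by concavity. It is therefore enough to prove
that $M:=\mathbb E\eta(X)\ge\sigma$.

Put
\[
A(x)=\alpha(1-x)-\eta(x),\quad B(x)=x/\beta-\eta(x),\quad
\psi=\eta1_{E_1},\quad\chi=\eta1_{E_3}.
\]
Then $\mathbb EA(X)=\mathbb EB(X)=\sigma-M$, and $A,B\le0$ on $E_2$. For
$x\le y$, let $\Delta=x(1-y)-\eta(x)\eta(y)$. We claim that
\begin{equation}\label{pointwise}
2\Delta\le\psi(x)A(y)+\psi(y)A(x)+\chi(x)B(y)+\chi(y)B(x).
\end{equation}
Note that $\Delta=\eta(x)A(y)$ if $x\in E_1$, and that $\Delta=\eta(y)B(x)$ if
$y\in E_3$. There are four cases.
\begin{itemize}
\item If $x,y\in E_2$, the right side is $0$, and $\Delta\le0$ because
$x(1-y)\le y(1-x)$.
\item If exactly one of $x,y$ lies in $E_2$, the right side is $\Delta$, and
$\Delta\le0$ because $A,B\le0$ on $E_2$.
\item If $x\in E_1$ and $y\in E_3$, the right side is $2\Delta$.
\item If $x,y\in E_1$ or $x,y\in E_3$, the right side is $2\Delta+y-x$.
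\end{itemize}
This proves \eqref{pointwise}.

Let $X'$ be an independent copy of $X$. Then
\[
\mathbb E\big[\min(X,X')(1-\max(X,X'))\big]=\int S^2-m^2=\sigma^2 .
\]
The right side of \eqref{pointwise} is symmetric in $x$ and $y$. Taking
$x=\min(X,X')$, $y=\max(X,X')$ and expectations, we get
\[
\sigma^2-M^2\le(\sigma-M)\,\mathbb E(\psi+\chi)(X).
\]
If $M<\sigma$, this gives $\sigma+M\le\mathbb E(\psi+\chi)(X)\le M$, which is
impossible.
\end{proof}

\section{Conclusion}\label{s7}

\noindent A table of subgroup Sen, Shorrocks or Kakwani indices confines the
global index to an interval, which we have determined. This interval can be
wide, so the estimation method of \cite{HL} brings information that the table
does not contain. Three cases are not settled here: Kakwani parameters
$0<k<1$, for which property (ii) in Lemma \ref{rect} can fail; detailed tables
with $k>1$; and the exact lower end in Theorem \ref{detail}(a) when the
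intervals $I_i$ have no common point.

\end{document}
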